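\documentclass{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ox{\bar{x}}
\def\oy{\bar{y}}
\def\oz{\bar{z}}
\def\ou{\bar{u}}
\def\oa{\bar{a}}
\def\oq{\bar{q}}
\def\os{\bar{s}}
\def\ow{\bar{w}}
\def\cG{\mathcal{G}}
\def\cT{\mathcal{T}}
\def\h{\hfill\Box}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
{\theorembodyfont{\rmfamily}\newtheorem{example}[theorem]{Example}}

\begin{document}
\begin{center}
{\bf SHARP RATES FOR FREE-MESH DISCRETE APPROXIMATIONS\\
OF A CONTROLLED POLYHEDRAL SWEEPING PROCESS\\
WITH STRONGLY CONVEX COSTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

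{\small\noindent{\sc Abstract.} We study a Bolza problem for a polyhedral sweeping process in which one control translates the moving set and another acts in an additive perturbation. The perturbation and the running cost are of class $C^{1,1}$, and the terminal cost is locally Lipschitz. The running cost is convex with quadratic growth in the velocities and strongly convex in those of the controls. The translation is either unconstrained or confined to a sphere, in which case we impose a transversality condition. We discretize by the midpoint rule with $k$ steps whose lengths are decision variables. Near every intermediate local minimizer, the discrete optimal values converge with order $k^{-2}$. With the usual proximal term in the discrete cost, or under a second-order growth condition at the minimizer, the discrete optimal solutions converge in $W^{1,2}$ with order $k^{-1}$. We do not assume bounded variation of the optimal velocity, finitely many switches, or linear independence of the active normals. An example shows that both orders are sharp. Its optimal velocity has infinite variation, and uniform meshes cannot attain even the order $k^{-1/2}$ in $W^{1,2}$.\\
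{\em Key words and phrases.} Controlled sweeping process, Discrete approximations, Free meshes, Error estimates, Regularity of minimizers, Chattering.\\
{\em 2020 Mathematics Subject Classification.} Primary: 49M25; Secondary: 49N60, 47J40, 41A25.\par}

\section{Introduction and Problem Formulation}

Moreau's {\em sweeping process} \cite{mor} describes a point dragged by a moving convex set. We consider the controlled version studied by Cao and Mordukhovich \cite{cm}:
\begin{equation}\label{dyn}
-\dot x(t)\in N\big(x(t)-u(t);C\big)+f\big(x(t),a(t)\big)\quad\mbox{a.e. }\;t\in[0,T].
\end{equation}
Here $N$ is the normal cone of convex analysis, and the control $u(t)\in\R^n$ translates the polyhedron
\begin{equation}\label{poly}
C:=\big\{y\in\R^n\;\big|\;s_i(y):=b_i-\la x^*_i,y\ra\ge0,\;i=1,\ldots,m\big\},\qquad\|x^*_i\|=1.
\end{equation}
The control $a(t)\in\R^d$ acts in the perturbation. We require $u(t)\in U$ for all $t$, where $U$ is either the sphere $\{u\,|\;\|u\|=r\}$ with $r>0$, as in \cite{cm}, or the whole space $\R^n$. Write $z=(x,u,a)$, and fix $z_0=(x_0,u_0,a_0)$ with $x_0-u_0\in C$ and $u_0\in U$. {\em Problem} $(P)$ is to
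\begin{equation}\label{cost}
\mbox{minimize }\;J[z]:=\varphi\big(x(T)\big)+\int_0^T\ell\big(t,z(t),\dot z(t)\big)\,dt
\end{equation}
over $z\in W^{1,2}([0,T];\R^{2n+d})$ subject to \eqref{dyn}, $u(t)\in U$, and $z(0)=z_0$. A feasible arc $\oz=(\ox,\ou,\oa)$ is an {\em intermediate local minimizer} \cite{m95} if, for some $\ve_0>0$,
\begin{equation}\label{ilm}
J[\oz]\le J[z]\;\mbox{ for all feasible }\;z\;\mbox{ with }\;\|\dot z-\dot{\oz}\|_2\le\ve_0.
\end{equation}
A local minimizer with free $u(0)$ and $a(0)$, as in \cite{cm}, has this property once these values are fixed.

The main approximation result of Cao and Mordukhovich is \cite[Theorem~5.2]{cm}, which builds on \cite{chhm,m95}. It concerns the Euler scheme on a uniform mesh, with a proximal term centered at $\oz$ added to the cost, and it asserts the $W^{1,2}$-convergence of discrete optimal solutions to $\oz$. It gives no rate. It also requires a priori regularity of the unknown minimizer, which implies that $\dot{\ou}$ has bounded variation.

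Later work has taken two directions that are relevant here. The {\em first} extends this method to nonconvex sets \cite{cm2}, to fully controlled polyhedra \cite{ccmn}, and to free final time \cite{cmnp}. Bounded variation of the velocities is still assumed in \cite[Theorem~4.1]{ccmn} and \cite[Theorem~5.2]{cmnp}. Under that assumption, the latter theorem approximates a feasible trajectory with the $W^{1,2}$-error $O(k^{-1/2})$, where $k$ is the number of steps. For a related control problem in plasticity, Wachsmuth \cite{w} proved a qualitative approximation theorem for all local minimizers.

The {\em second} direction is the method of finite elements with switch detection, introduced in \cite{nsad} and adapted to sweeping processes in \cite{pnd1,pnd2}. It treats the step lengths as unknowns and imposes complementarity throughout each step. We take both ideas from these papers. The framework of \cite{nsad} assumes finitely many switches and enough steps to capture all of them. As Section~6 shows, the optimal solution to $(P)$ may switch infinitely often even for polynomial data.

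The {\em purpose} of this paper is to obtain the best possible rates without a priori regularity of the minimizer. We use a midpoint scheme with $k$ free steps and discrete cost $J_k$. Theorem~\ref{main} shows that the optimal solutions $\oz^k$ of the localized discrete problems with a proximal term satisfy
\begin{equation}\label{rates}
\big|J_k[\oz^k]-J[\oz]\big|\le ck^{-2}\quad\mbox{and}\quad\|\oz^k-\oz\|_{W^{1,2}}\le ck^{-1}.
\end{equation}
Both orders are sharp. The assumptions are (H1)--(H3) below: smoothness and growth conditions on the data, convexity of $\ell$ in $\dot z$ with strong convexity in $(\dot u,\dot a)$, and a transversality condition when $U$ is a sphere. If these hold at all global minimizers, then Theorem~\ref{global} gives the first estimate in \eqref{rates} for a scheme that does not involve $\oz$. Our assumptions on the data are stronger than those of \cite{cm}, and our scheme is different, so the nonsmooth costs allowed there are not covered.

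The key step is a regularity result, Theorem~\ref{reg}. It says that the optimal velocity can be approximated by step functions with $k$ free steps with the $L^2$-error $O(k^{-1})$, although its variation may be infinite. The proof uses cutoff comparisons in the spirit of the theory of quasi-minima \cite{gg}, together with the error-balancing partitions of nonlinear approximation \cite{bs,dv}. What connects these classical tools is an induction on the number of constraints that become active in a time interval.

Section~2 states the assumptions and removes the constraint on $u$. Section~3 proves the regularity theorem. Section~4 introduces the scheme and relates its feasible solutions to those of $(P)$. The main results are in Section~5, the example in Section~6, and some open questions in Section~7.

We write $\|\cdot\|_p$ for the norm of $L^p[0,T]$ and $\Pi(y;F)$ for the Euclidean projection onto a closed convex set $F$. An {\em interval} $H$ is a compact subinterval of $[0,T]$ of length $|H|>0$, and its interior is taken in $\R$. Intervals are {\em nonoverlapping} if their interiors are disjoint. The letter $c$ denotes positive constants that may change from line to line.

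\section{Standing Assumptions and Preliminaries}

For $y\in C$ let $I(y):=\{i\,|\;s_i(y)=0\}$, so that $N(y;C)=\cone\{x^*_i\,|\;i\in I(y)\}$. Fix an intermediate local minimizer $\oz$ for $(P)$, and put $\oy:=\ox-\ou$ and $\os_i(t):=s_i(\oy(t))$. Velocities are written as $v=(v^x,v^u,v^a)$. We assume the following throughout Sections~2--5.

\medskip
{\bf (H1)} The mappings $f$ and $\ell$ are of class $C^{1,1}$, i.e., differentiable with locally Lipschitz derivatives. The function $\varphi$ is locally Lipschitz, and $\ell(t,z,\cdot)$ is convex.

\smallskip
{\bf (H2)} There are $\mu,\Lambda>0$ such that, for all $(t,z)$ in a neighborhood of the graph of $\oz$, the function $v\mapsto\ell(t,z,v)-\mu(\|v^u\|^2+\|v^a\|^2)$ is convex, $\nabla_v\ell(t,z,\cdot)$ is $\Lambda$-Lipschitz, and $\|\nabla_{(t,z)}\ell(t,z,v)\|\le\Lambda(1+\|v\|^2)$ for all $v$.

\smallskip
{\bf (H3)} If $U$ is a sphere, then $\ou(t)\notin{\rm span}\{x^*_i\,|\;i\in I(\oy(t))\}$ for all $t\in[0,T]$.

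\medskip
Assumption (H2) allows $\ell$ to be independent of $\dot x$. No convexity in $z$ is required, and the vectors $x^*_i$ may be linearly dependent.

For $S\subset\{1,\ldots,m\}$ define the face $F_S:=\{y\in C\,|\;s_i(y)=0\mbox{ for }i\in S\}$. Maxima and sums over the empty set are zero.

\begin{lemma}{\bf (polyhedral error bounds).}\label{hoff}
There is $\kappa\ge1$, depending only on the data in \eqref{poly}, such that whenever $F_S\ne\emptyset$, $y\in C$, and $\nu=\sum_{i\in S}\lambda_ix^*_i$ with $\lambda_i\ge0$, we have
\[
\dist(y;F_S)\le\kappa\max_{i\in S}s_i(y)\quad\mbox{and}\quad\sum_{i\in S\setminus I(y)}\lambda_i\le\kappa\dist\big(\nu;N(y;C)\big).
\]
\end{lemma}
{\bf Proof.} By Hoffman's theorem \cite{hof}, the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. This gives the first bound.

The second bound involves $y$ only through $I(y)$, and there are finitely many pairs $(S,I(y))$. It therefore suffices to prove it for fixed $S$ and $y$. Pick $y_S\in F_S$. For every $\nu'\in N(y;C)$,
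\[
\sum_{i\in S}\lambda_is_i(y)=\la\nu,y_S-y\ra\le\la\nu-\nu',y_S-y\ra\le\|\nu-\nu'\|\,\|y_S-y\|.
\]
Since $s_i(y)>0$ for $i\notin I(y)$, the bound follows. $\h$

\medskip
For $\rho>0$ consider the tube $\cT:=\{(t,z)\,|\;t\in[0,T],\;\|z-\oz(t)\|\le\rho\}$. The next lemma is the only place where (H3) is used.

\begin{lemma}{\bf (retraction preserving the active constraints).}\label{retr}
For all small $\rho>0$ there are a $C^\infty$ unit vector field $e(t)$ and a scalar function $\sigma(t,u)$, of class $C^\infty$ around $\cT$, such that for $(t,z)\in\cT$:

{\rm(i)} $u-\sigma(t,u)e(t)\in U$, and $\sigma(t,u)=0$ if $u\in U$;

{\rm(ii)} if $y=x-u\in C$, then $y+\sigma(t,u)e(t)$ belongs to $C$ and has the same active indices as $y$.
\end{lemma}
{\bf Proof.} If $U=\R^n$, take $\sigma=0$. Otherwise, for each $t^*\in[0,T]$ project $\ou(t^*)$ onto the orthogonal complement of the span in (H3), and call the result $e_{t^*}$. Near $t^*$, the functions $\la\ou(t),e_{t^*}\ra$ and $\os_i(t)$ for $i\notin I(\oy(t^*))$ are bounded below by a positive constant. Patch finitely many of the vectors $e_{t^*}$ by a smooth partition of unity and normalize. This gives $e(t)$ and $\gamma>0$ with
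\[
\la\ou(t),e(t)\ra\ge\gamma\quad\mbox{and}\quad\big[\os_i(t)<\gamma\Longrightarrow\la x^*_i,e(t)\ra=0\big]\quad\mbox{on }\;[0,T].
\]
Define
\[
\sigma(t,u):=\la u,e(t)\ra-\sqrt{\la u,e(t)\ra^2+r^2-\|u\|^2}.
\]
For small $\rho$, both $\la u,e(t)\ra$ and the radicand are positive on $\cT$, and (i) follows by direct calculation. If $\os_i(t)<\gamma$, then adding $\sigma e(t)$ does not change $s_i$. If $\os_i(t)\ge\gamma$, then $s_i$ is positive at both points in (ii) for small $\rho$, because $\sigma=O(\rho)$ on $\cT$. $\h$

\medskip
Put $\Psi(t,z):=(x,u-\sigma(t,u)e(t),a)$. Fix $\rho$ so small that (H2) applies at $(t,\Psi(t,z))$ for all $(t,z)\in\cT$. In the local analysis only arcs in $\cT$ are compared with $\oz$. We may thus cut off $f$ away from $\cT$ and suppose there that $f$ has compact support.

We now use the relative position and the accumulated reaction as unknowns. Call $q=(y,\xi,a)\in W^{1,2}([0,T];\R^{2n+d})$ {\em admissible} if
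\[
q(0)=(x_0-u_0,0,a_0),\qquad y(t)\in C\;\mbox{ for all }t,\qquad\dot\xi(t)\in N\big(y(t);C\big)\;\mbox{ a.e.}
\]
Let $x_q$ solve $\dot x=-f(x,a)-\dot\xi$ with $x(0)=x_0$, and put $z_q:=(x_q,x_q-y,a)$. Then $z_q$ satisfies \eqref{dyn}, and $\dot z_q=v(z_q,\dot q)$, where
\[
v(z,w):=\big(-f(x,a)-w^\xi,\;-f(x,a)-w^\xi-w^y,\;w^a\big),\qquad w=(w^y,w^\xi,w^a).
\]
If the graph of $z_q$ lies in $\cT$, then $Z_q(t):=\Psi(t,z_q(t))$ is feasible to $(P)$ by Lemma~\ref{retr}. We have $\oz=z_{\oq}=Z_{\oq}$ for the admissible arc $\oq=(\oy,\bar\xi,\oa)$ with $\dot{\bar\xi}=-\dot{\ox}-f(\ox,\oa)$. Write $\ow:=\dot{\oq}$. Gronwall's lemma applied to $x+\xi$ gives
\begin{equation}\label{gron}
\|(x_q+\xi)-(\ox+\bar\xi)\|_\infty\le c\|q-\oq\|_1.
\end{equation}
With $v=v(z,w)$, define
\begin{gather*}
G(t,z,w):=\ell\big(t,\Psi(t,z),\nabla\Psi(t,z)(1,v)\big)+\mu\big(\nabla\sigma(t,u)(1,v^u)\big)^2-\mu\la w^y,w^\xi\ra,\\
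\cG[q]:=\varphi\big(x_q(T)\big)+\int_0^TG\big(t,z_q(t),\dot q(t)\big)\,dt.
\end{gather*}
The last two terms of $G$ make it strongly convex in all of $w$ while keeping $\oq$ optimal.

\begin{proposition}{\bf (reduced problem).}\label{red}
{\rm(i)} The function $G$ is of class $C^{1,1}$. There is $\Lambda_1>0$ such that, for $(t,z)\in\cT$, the function $G(t,z,\cdot)-\frac\mu2\|\cdot\|^2$ is convex, $\nabla_wG(t,z,\cdot)$ is $\Lambda_1$-Lipschitz, and $\|\nabla_{(t,z)}G\|\le\Lambda_1(1+\|w\|^2)$.

{\rm(ii)} There is $\ve_1>0$ such that every admissible $q$ with $\|\dot q-\ow\|_2\le\ve_1$ satisfies
\[
\|z_q-\oz\|_\infty\le\rho/2,\qquad\|\dot Z_q-\dot{\oz}\|_2\le c\|\dot q-\ow\|_2,\qquad\cG[q]\ge J[Z_q]\ge J[\oz]=\cG[\oq].
\]
\end{proposition}
{\bf Proof.} The smoothness and the bounds in (i) follow from the chain rule, since (H1) and (H2) give $\|\nabla_v\ell\|\le c(1+\|v\|)$. To verify convexity, fix $(t,z)$. Let $V$ be the $u$-component of $\nabla\Psi(t,z)(1,v)$, and let $\varsigma:=\nabla\sigma(t,u)(1,v^u)$. Both are affine in $w$, and their linear parts satisfy $V_0+\varsigma_0e(t)=-(w^y+w^\xi)$. By (H2), $G$ is the sum of a convex function of $w$ and
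\[
\mu\big(\|V\|^2+\varsigma^2+\|w^a\|^2-\la w^y,w^\xi\ra\big).
\]
The quadratic part of the expression in parentheses is at least
\[
\tfrac12\|w^y+w^\xi\|^2+\|w^a\|^2-\la w^y,w^\xi\ra\ge\tfrac12\|w\|^2.
\]
This proves (i).

By \eqref{gron} we have $\|z_q-\oz\|_\infty+\|\dot z_q-\dot{\oz}\|_2\le c\|\dot q-\ow\|_2$. Since $\nabla\Psi$ is Lipschitz on $\cT$ and $\dot{\oz}\in L^2$, the first two estimates in (ii) hold for small $\ve_1$. Decreasing $\ve_1$, we get $J[Z_q]\ge J[\oz]$ from \eqref{ilm}. For a.e.\ $t$, the function $s\mapsto\la\dot\xi(t),y(s)\ra$ attains its maximum at $s=t$, and so
\begin{equation}\label{orth}
\la\dot y(t),\dot\xi(t)\ra=0\quad\mbox{a.e.}
\end{equation}
Hence $\cG[q]\ge J[Z_q]$. Equality holds at $\oq$ because $\sigma(t,\ou(t))\equiv0$. $\h$

\section{Regularity of Local Optimal Solutions}

We first bound the optimal velocity by the classical device of reparametrizing time; cf.\ \cite{aab}.

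\begin{proposition}{\bf (Lipschitz continuity of local minimizers).}\label{lip}
We have $\bar L:=\|\ow\|_\infty<\infty$. In particular, $\oz$ is Lipschitz continuous.
\end{proposition}
{\bf Proof.} Take $\psi\in L^\infty[0,T]$ with zero mean. For small $\ve>0$ put
\[
\vartheta_\ve(s):=s+\ve\int_0^s\psi(t)\,dt,\qquad q_\ve:=\oq\circ\vartheta_\ve^{-1}.
\]
The arc $q_\ve$ is admissible because $N(y;C)$ is a cone. As $\ve\downarrow0$, we have $q_\ve\to\oq$ uniformly and $\|\dot q_\ve\|_2^2=\int_0^T\|\ow\|^2(1+\ve\psi)^{-1}ds\to\|\ow\|_2^2$. Thus $\dot q_\ve\to\ow$ strongly in $L^2$.

The function $X:=x_{q_\ve}\circ\vartheta_\ve$ solves $\dot X=-(1+\ve\psi)f(X,\oa)-\dot{\bar\xi}$. By Gronwall's lemma, the point $(\vartheta_\ve(s),z_{q_\ve}(\vartheta_\ve(s)))$ is within $c\ve\|\psi\|_1$ of $(s,\oz(s))$. The segment joining these points lies in $\cT$ for small $\ve$. Changing variables and using Proposition~\ref{red}, we obtain
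\[
0\le\cG[q_\ve]-\cG[\oq]\le\int_0^T\Big[(1+\ve\psi)\,G\Big(s,\oz,\frac{\ow}{1+\ve\psi}\Big)-G(s,\oz,\ow)\Big]ds+c\ve\|\psi\|_1,
\]
where $c$ does not depend on $\psi$. Divide by $\ve$ and let $\ve\downarrow0$. Dominated convergence gives
\[
\int_0^T\psi\,\mathcal H\,ds\le c\|\psi\|_1,\qquad\mathcal H:=\la\nabla_wG(s,\oz,\ow),\ow\ra-G(s,\oz,\ow)\in L^1[0,T].
\]
Choosing $\psi=|A|^{-1}{\bf1}_A-T^{-1}$ shows that the averages of $\mathcal H$ over all sets $A$ of positive measure have a common upper bound. Hence $\mathcal H$ is essentially bounded above. Strong convexity gives $\mathcal H\ge\frac\mu2\|\ow\|^2-G(s,\oz,0)$, which proves the claim. $\h$

\medskip
For an interval $H$, let $w_H$ denote the mean of a function $w$ over $H$. Define the {\em excess}
\[
E_q(H):=\int_H\|\dot q-(\dot q)_H\|^2dt=\min_{w\in\R^{2n+d}}\int_H\|\dot q-w\|^2dt,\qquad E(H):=E_{\oq}(H).
\]
The second formula shows that the excess is monotone with respect to inclusion of intervals.

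\begin{lemma}{\bf (comparison estimate).}\label{comp}
For each $R_1>0$ there is a constant $c(R_1)$ with the following property. Let $q$ be admissible and agree with $\oq$ outside the interiors of finitely many nonoverlapping intervals $H_l$. If $\|\dot q\|_\infty\le R_1$ and $\|\dot q-\ow\|_2\le\ve_1$, then
\[
0\le\cG[q]-\cG[\oq]\le\sum_l\Big(\Lambda_1E_q(H_l)-\frac\mu4E(H_l)+c(R_1)|H_l|^3\Big).
\]
\end{lemma}
{\bf Proof.} The first inequality is in Proposition~\ref{red}. The functions $\dot q$ and $\ow$ have the same mean on each $H_l$, and so
\[
D_l:=\int_{H_l}\|\dot q-\ow\|\,dt\le|H_l|^{1/2}\big(E_q(H_l)^{1/2}+E(H_l)^{1/2}\big).
\]
Put $D:=\sum_l|H_l|D_l$. Then $\|q-\oq\|_1\le D$ and $q(T)=\oq(T)$. Hence \eqref{gron} gives $\|z_q-\oz\|_1+\|x_q(T)-\ox(T)\|\le cD$. Replacing $z_q$ by $\oz$ in both terms of $\cG[q]$ therefore changes its value by at most $cD$.

Pick $t_l\in H_l$ and let $G_l:=G(t_l,\oz(t_l),\cdot)$. By Proposition~\ref{lip}, for $t\in H_l$ the gradient of $G(t,\oz(t),\cdot)-G_l$ is bounded by $c|H_l|$ on the ball of radius $R_1+\bar L$. Consequently,
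\[
\cG[q]-\cG[\oq]\le\sum_l\int_{H_l}\big(G_l(\dot q)-G_l(\ow)\big)dt+cD.
\]
Expand $G_l$ at the common mean of $\dot q$ and $\ow$. The linear terms integrate to zero, so the $l$th integral is at most $\frac{\Lambda_1}2E_q(H_l)-\frac\mu2E(H_l)$. Young's inequality applied to $c|H_l|D_l$ completes the proof. $\h$

\medskip
Define the {\em contact set} of an interval by $S(H):=\bigcup_{t\in H}I(\oy(t))$. Each $t^*$ has a neighborhood on which $I(\oy(t))\subset I(\oy(t^*))$. By the Lebesgue number lemma, there is $\delta_0>0$ such that
\begin{equation}\label{face}
F_{S(H)}\ne\emptyset\quad\mbox{whenever }\;|H|\le\delta_0.
\end{equation}
The next lemma shows that the excess drops when all constraints in $S(H)$ are visited repeatedly on both sides of a subinterval.

\begin{lemma}{\bf (decay of the excess).}\label{decay}
After decreasing $\delta_0$ if necessary, there are an integer $M$ and a constant $c_*>0$ with the following property. Let $|H|\le\delta_0$, and let $H$ be divided into consecutive intervals
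\[
A_0,A_1,\ldots,A_M,\;H',\;B_M,\ldots,B_1,B_0
\]
with $S(A_l)=S(B_l)=S(H)$ for all $l$. Then $E(H')\le\frac12E(H)+c_*|H|^3$.
\end{lemma}
{\bf Proof.} Write $S:=S(H)$, $F:=F_S$, and $\eta:=M^{-1/2}$, where $M\ge4$ is chosen at the end. In Steps~1--3 the constants $c$ depend only on the data in \eqref{poly}.

\smallskip
{\em Step 1: choice of two intervals.} For $i\in S$, the function $\os_i$ vanishes at a point of $A_0$ and at a point of $B_0$. Between these points $\dot{\os}_i=-\la x^*_i,\dot{\oy}\ra$ has zero mean, so the integral of its square there is at most $E(H)$. Hence
\[
\omega:=\|\ow-\ow_H\|^2+\sum_{i\in S}|\dot{\os}_i|^2
\]
has integral at most $(m+1)E(H)$ over $A_1\cup\ldots\cup B_1$. We can thus select $A$ among $A_1,\ldots,A_M$ and $B$ among $B_1,\ldots,B_M$ with
\begin{equation}\label{small}
\int_{A\cup B}\omega\,dt\le c\eta^2E(H).
\end{equation}
Let $H^*=[t_-,t_+]$ be the smallest interval containing $A$ and $B$, and put $\varrho_\pm:=\dist(\oy(t_\pm);F)$. Every $\os_i$ with $i\in S$ vanishes somewhere in $A$. Lemma~\ref{hoff} therefore gives $\varrho_-\le\kappa\max_{i\in S}\int_A|\dot{\os}_i|\,dt$, whence
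\begin{equation}\label{ends}
\varrho_-^2\le c\eta^2|A|\,E(H)\quad\mbox{and}\quad\varrho_-\le\kappa\bar L|A|.
\end{equation}
The same estimates hold for $\varrho_+$ with $B$ in place of $A$.

\smallskip
{\em Step 2: the competitor.} Divide $H^*$ into the layers
\[
L_-:=[t_-,\,t_-+\eta|A|],\qquad L_+:=[t_+-\eta|B|,\,t_+]
\]
and the core $H^0$ between them. Note that $|H^0|\ge|H^*|/2$. Let $g\colon H^*\to F$ be affine with $g(t_\pm)=\Pi(\oy(t_\pm);F)$. Let $\chi$ equal $1$ on $H^0$, vanish at $t_\pm$, and be affine on each layer. Define $q=(y,\xi,a)$ to be $\oq$ outside $H^*$, and on $H^*$ put
\[
y:=(1-\chi)\oy+\chi g.
\]
Let $(\xi,a)$ equal $(\bar\xi,\oa)$ on the layers, and interpolate it affinely on $H^0$.

For $t\in H^*$ we have $y(t)\in C$. Also $I(\oy(t))\subset I(y(t))$, because $I(\oy(t))\subset S$ and $g(t)\in F$. Hence $\dot\xi\in N(y;C)$ a.e.\ on the layers. On the core we have $y\in F$, while $\dot\xi$ is a mean of $\dot{\bar\xi}$ and so lies in $\cone\{x^*_i\,|\;i\in S\}$. Thus $q$ is admissible.

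\smallskip
{\em Step 3: its excess.} Let $w^0$ be the constant value of $\dot q$ on $H^0$. Its $(\xi,a)$-component is that of $\ow_{H^0}$. Its $y$-component $\dot g$ differs from that of $\ow_{H^*}$ by at most $(\varrho_-+\varrho_+)/|H^*|$. The Cauchy--Schwarz inequality and \eqref{ends} give $|H^*|\,\|w^0-\ow_H\|^2\le cE(H)$. Since $|L_-|+|L_+|\le\eta|H^*|$, this and \eqref{small} yield
\begin{equation}\label{layer}
\int_{L_-\cup L_+}\|\ow-w^0\|^2dt\le c\eta E(H).
\end{equation}
On $L_-$ we have
\[
\dot y-\dot g=(1-\chi)(\dot{\oy}-\dot g)+\frac{g-\oy}{\eta|A|},\qquad\|g-\oy\|\le\varrho_-+\int_{L_-}\|\dot{\oy}-\dot g\|\,dt.
\]
It follows from \eqref{ends} and \eqref{layer} that
\[
\int_{L_-}\|\dot q-w^0\|^2dt\le c\int_{L_-}\|\ow-w^0\|^2dt+\frac{c\varrho_-^2}{\eta|A|}\le c\eta E(H).
\]
The same holds on $L_+$. Therefore $E_q(H^*)\le c_0\eta E(H)$, where $c_0$ depends only on the data in \eqref{poly}. Moreover, $\|\dot g\|\le\bar L$ since the projection is nonexpansive. The formula for $\dot y$ and the second bound in \eqref{ends} then give $\|\dot q\|_\infty\le R_1:=c(1+\bar L)/\eta$.

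\smallskip
{\em Step 4: choice of the constants.} Fix $M$ so that $4\Lambda_1c_0\eta/\mu\le1/2$. This determines $R_1$. Then decrease $\delta_0$ so that $(R_1+\bar L)\delta_0^{1/2}\le\ve_1$. Lemma~\ref{comp} applies to the single interval $H^*$ and gives
\[
E(H')\le E(H^*)\le\frac{4\Lambda_1}\mu E_q(H^*)+\frac{4c(R_1)}\mu|H|^3\le\frac12E(H)+c_*|H|^3
\]
with $c_*:=4c(R_1)/\mu$. $\h$

\begin{lemma}{\bf (counting intervals with large excess).}\label{count}
Let $p\ge1$ be an integer and put $\Gamma_p:=2(M+1)p+1$. Suppose that
\[
|H|\le\delta_0,\qquad4c_*|H|^3<\lambda,\qquad E(H)\le2^{p-1}\lambda.
\]
Then every family of nonoverlapping subintervals of $H$, each with excess at least $\lambda$, has fewer than $\Gamma_p^{m+1}$ members.
\end{lemma}
{\bf Proof.} Call an interval {\em heavy} if its excess is at least $\lambda$. We prove by induction on $l=0,\ldots,m$ that an interval $H_0\subset H$ whose contact set has at most $l$ elements cannot contain $\Gamma_p^{l+1}$ nonoverlapping heavy intervals.

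Suppose that it does. Divide $H_0$ into $\Gamma_p$ consecutive pieces, each containing $\Gamma_p^l$ of these intervals. Every piece has the contact set $S(H_0)$. This is obvious for $l=0$, and for $l\ge1$ a smaller contact set would contradict the induction hypothesis.

We can therefore apply Lemma~\ref{decay} $p$ times, each time discarding $M+1$ pieces at each end. The remaining middle piece has excess at most
\[
2^{-p}E(H)+2c_*|H|^3<\lambda.
\]
This is impossible, since that piece contains a heavy interval. $\h$

\begin{theorem}{\bf (approximability of optimal velocities).}\label{reg}
Under {\rm(H1)--(H3)} there is $c>0$ such that, for every $\delta\in(0,1]$, the interval $[0,T]$ can be divided into at most $c/\delta$ intervals $H$ with $|H|\le\delta$ and $E(H)\le\delta^3$.
\end{theorem}
{\bf Proof.} For $\delta>0$, let $K(\delta)$ be the largest number of nonoverlapping intervals with excess at least $\delta^3$. Clearly $K(\delta)\le\|\ow\|_2^2\,\delta^{-3}$. The excess depends continuously on the endpoints. Moving from left to right and cutting whenever it reaches $\delta^3$, we divide $[0,T]$ into at most $K(\delta)+1$ intervals with excess at most $\delta^3$. Adding a grid of step $\delta$ creates at most $T/\delta$ further intervals. So it suffices to show that $\delta K(\delta)$ is bounded.

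Fix $\theta\in(0,\delta_0]$ with $4c_*\theta^3<1$. Since $\Gamma_p$ is affine in $p$, we can fix an integer $l\ge1$ with
\[
\Gamma_{3l+1}^{m+1}\le2^{l-1}.
\]
Given $\delta\le1$, make the left-to-right partition for the parameter $2^l\delta$ and refine it by a grid of step $\theta\delta$. We obtain at most $K(2^l\delta)+1+T/(\theta\delta)$ cells. Each cell satisfies the assumptions of Lemma~\ref{count} with $\lambda=\delta^3$ and $p=3l+1$.

Consider any nonoverlapping family of intervals with excess at least $\delta^3$. Each cell contains at most $2^{l-1}-1$ members. Every other member has a cutting point in its interior, and each cutting point is interior to at most one member. Hence $K(\delta)$ is at most $2^{l-1}$ times the number of cells, and so
\[
\delta K(\delta)\le\tfrac12\,(2^l\delta)K(2^l\delta)+2^{l-1}(1+T/\theta)\quad\mbox{for }\;\delta\le1.
\]
Since $\delta K(\delta)\le\|\ow\|_2^2$ for $\delta\ge1$, iteration gives $\delta K(\delta)\le\|\ow\|_2^2+2^l(1+T/\theta)$ for all $\delta>0$. $\h$

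\section{Discrete Approximations on Free Meshes}

Fix $R>0$. The unknowns of the {\em discrete problem} $(D_k)$ are steps $h_j$ and velocities $v_j$ for $j=0,\ldots,k-1$. Starting from $t_0=0$ and $z_0$, they generate
\[
t_{j+1}:=t_j+h_j,\qquad z_{j+1}=(x_{j+1},u_{j+1},a_{j+1}):=z_j+h_jv_j.
\]
The subscript $j+1/2$ denotes the average of the values at $j$ and $j+1$. The problem is to
\[
\mbox{minimize }\;J_k:=\varphi(x_k)+\sum_{j=0}^{k-1}h_j\,\ell\big(t_{j+1/2},z_{j+1/2},v_j\big)
\]
subject to $t_k=T$ and
\begin{gather}
0\le h_j\le2T/k,\quad\|v_j\|\le R\qquad(j=0,\ldots,k-1),\label{d1}\\
x_j-u_j\in C,\quad u_j\in U\qquad(j=0,\ldots,k),\label{d2}\\
-v^x_j\in N\big(x_{j+1/2}-u_{j+1/2};C\big)+f\big(x_{j+1/2},a_{j+1/2}\big)\qquad(j=0,\ldots,k-1).\label{d3}
\end{gather}
We identify a feasible solution with its piecewise linear interpolant $z^k$ together with its mesh. Steps of zero length affect neither $z^k$ nor $J_k$ and are ignored in the estimates.

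For $y,y'\in C$, every point of the open segment between them has the active set $I(y)\cap I(y')$. So the normal vector in \eqref{d3} is normal to $C$ throughout the step.

The interpolant of $\oq$ on the partition of Theorem~\ref{reg} need not be admissible, since a cell may contain many switches. The next lemma repairs this with a bounded number of extra nodes per cell.

\begin{lemma}{\bf (piecewise linear replacement).}\label{repl}
Let $D$ be an interval with $|D|\le\delta_0$. There is a continuous arc $q=(y,\xi,a)$ on $D$ with at most $3(2m+1)2^{m+1}$ affine pieces such that $q=\oq$ at the endpoints of $D$, $y\in C$, $\dot\xi\in N(y;C)$ a.e., and
\[
E_q(D)\le cE(D),\qquad\|\dot q\|\le c\bar L\;\mbox{ a.e. on }\;D.
\]
The constant $c$ depends only on the data in \eqref{poly}.
\end{lemma}
{\bf Proof.} {\em Step 1: cutting at contact times.} For each $i\in S(D)$, cut $D$ at the first and the last zero of $\os_i$ in $D$. This gives at most $2m+1$ intervals $D'$. If $\os_i$ vanishes in the interior of $D'$, then $D'$ lies between these two zeros. Since $\dot{\os}_i$ has zero mean between them, in that case
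\begin{equation}\label{slope}
\int_{D'}|\dot{\os}_i|^2dt\le E(D).
\end{equation}

{\em Step 2: cutting according to the reaction.} Let $\nu_D$ be the mean of $\dot{\bar\xi}$ over $D$, and put
\[
\gamma(t):=\dist\big(\nu_D;N(\oy(t);C)\big).
\]
This function takes at most $2^m$ values. It is lower semicontinuous, because $I(\oy(t))\subset I(\oy(t^*))$ for $t$ near $t^*$. Cut each $D'$ at the first and the last point of every nonempty sublevel set of $\gamma|_{D'}$. These points include the endpoints of $D'$ and divide it into at most $2^{m+1}$ intervals.

Let $H=[t_-,t_+]$ be one of them, and let $t$ be interior to $H$. We claim that $\gamma(t_\pm)\le\gamma(t)$. The sublevel set at height $\gamma(t)$ contains $t$, so its first point is at most $t_-$. If $\gamma(t_-)>\gamma(t)$, then this set has points strictly on both sides of $t_-$. So does every sublevel set containing $t_-$, and hence $t_-$ is not a cutting point, a contradiction. The argument for $t_+$ is symmetric. Since $\gamma(t)\le\|\dot{\bar\xi}(t)-\nu_D\|$ a.e., we conclude that
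\begin{equation}\label{react}
\gamma(t_\pm)\le\ve:=\big(E(D)/|H|\big)^{1/2}.
\end{equation}

{\em Step 3: three pieces on each $H$.} Let $S$ be the set of indices that are active somewhere in the interior of $H$. Then $F_S\ne\emptyset$ by \eqref{face}. By \eqref{slope} and Lemma~\ref{hoff},
\begin{equation}\label{near}
\dist\big(\oy(t);F_S\big)\le\kappa|H|\min\{\ve,\bar L\}\quad\mbox{on }\;H.
\end{equation}
Divide $H$ into thirds at points $t'<t''$. Let $y$ be affine on each third, with the nodal values
\[
\oy(t_-),\qquad\Pi\big(\oy(t');F_S\big),\qquad\Pi\big(\oy(t'');F_S\big),\qquad\oy(t_+).
\]
Let $a$ be the affine interpolant of $\oa$ on $H$. The mean of $\dot{\bar\xi}$ over $H$ has the form $\nu=\sum_{i\in S}\lambda_ix^*_i$ with $\lambda_i\ge0$, and $\|\nu-\nu_D\|\le\ve$. Put
\[
\nu_\pm:=\sum_{i\in S\cap I(\oy(t_\pm))}\lambda_ix^*_i.
\]
Lemma~\ref{hoff}, \eqref{react}, and $\|\nu\|\le\bar L$ give
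\begin{equation}\label{nupm}
\|\nu-\nu_\pm\|\le\kappa\min\{2\ve,\bar L\}.
\end{equation}
Let $\xi$ start from $\bar\xi(t_-)$ and have the slopes $\nu_-$, $3\nu-\nu_--\nu_+$, and $\nu_+$ on the three thirds. Then $q(t_\pm)=\oq(t_\pm)$, so the arcs on adjacent intervals fit together.

The indices in $S\cap I(\oy(t_-))$ are active for $y$ throughout the first third, and those in $S\cap I(\oy(t_+))$ throughout the last. All indices in $S$ are active on the middle third, where the slope of $\xi$ has nonnegative coefficients. Hence $\dot\xi\in N(y;C)$ a.e.

The means of $\ow$ over $H$ and over its thirds are within $\sqrt3\,\ve$ of $\ow_D$. So \eqref{near} and \eqref{nupm} give $\|\dot q-\ow_D\|\le c\ve$ and $\|\dot q\|\le c\bar L$ on $H$. In particular, $\int_H\|\dot q-\ow_D\|^2dt\le cE(D)$. Summing over the at most $(2m+1)2^{m+1}$ intervals $H$ completes the proof. $\h$

\medskip
Now let $q=(y,\xi,a)$ be any admissible arc that is affine on the cells of a mesh $0=t_0\le\ldots\le t_k=T$ with steps $h_j\le h$. For small $h$, the contraction principle shows that the equations
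\[
x_{j+1}=x_j-h_jf\big(x_{j+1/2},a(t_{j+1/2})\big)-\big(\xi(t_{j+1})-\xi(t_j)\big)
\]
have a unique solution starting at $x_0$. Let $x^h$ be its piecewise linear interpolant, and put $z^h:=(x^h,x^h-y,a)$. If the graph of $z^h$ lies in $\cT$, let $Z^h$ be the piecewise linear arc with the nodal values $\Psi(t_j,z^h(t_j))$.

\begin{lemma}{\bf (second-order consistency).}\label{cons}
For each $R_1>0$ there are $c,h_*>0$ with the following property. Let $q$ be as above, with $\|\dot q\|_\infty\le R_1$ and $h\le h_*$. Suppose that $z_q$ or $z^h$ is uniformly within $\rho/2$ of $\oz$. Then both graphs lie in $\cT$, the arc $Z^h$ satisfies \eqref{d2} and \eqref{d3}, and
\[
\|Z_q-Z^h\|_\infty+h\|\dot Z_q-\dot Z^h\|_\infty+\big|J[Z_q]-J_k[Z^h]\big|\le ch^2,\qquad\|\dot Z^h\|_\infty\le c.
\]
\end{lemma}
{\bf Proof.} Call two arcs $z,z'$ with the same initial value {\em close} if on every cell
\begin{equation}\label{close}
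\|\dot z-\dot z'\|\le ch\;\mbox{ a.e.}\quad\mbox{and}\quad\Big\|\int_{t_j}^{t_{j+1}}(\dot z-\dot z')\,dt\Big\|\le ch^2h_j.
\end{equation}
This implies $\|z-z'\|_\infty\le ch^2$. All arcs in this proof have velocities bounded in terms of $R_1$.

On the $j$th cell put $\zeta(t):=f(x^h(t),a(t))-f(x_{j+1/2},a(t_{j+1/2}))$. Then $\|\zeta\|\le ch$, and the integral of $\zeta$ over the cell is $O(h_j^3)$ since $f\in C^{1,1}$. We have
\[
\dot x_q-\dot x^h=f(x^h,a)-f(x_q,a)-\zeta.
\]
Integration and Gronwall's lemma give $\|x_q-x^h\|_\infty\le ch^2$. The same identity then shows that $z_q$ and $z^h$ are close. In particular, both graphs lie in $\cT$ for small $h$.

The arc $z^h$ satisfies \eqref{d3} by construction. By Lemma~\ref{retr}, passing to $Z^h$ leaves $x_j$, $a_j$, and the nodal active sets unchanged. It thus leaves the active sets at the midpoints unchanged too, and $Z^h$ satisfies \eqref{d2} and \eqref{d3}.

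Put $Y(t):=\Psi(t,z^h(t))$. On the $j$th cell the chain rule gives
\[
\dot Z_q-\dot Y=\nabla_z\Psi\big(t_j,z^h(t_j)\big)(\dot z_q-\dot z^h)+O(h^2),
\]
so $Z_q$ and $Y$ are close. On each cell $\dot Y$ is Lipschitz with a uniform constant, and $\dot Z^h$ is its mean. Hence $Z_q$ and $Z^h$ are close.

Finally, on the $j$th cell expand $\ell(t,Z_q(t),\dot Z_q(t))$ to first order at the point $(t_{j+1/2},Z^h(t_{j+1/2}),\dot Z^h)$. The remainder is $O(h^2)$. The affine functions $t-t_{j+1/2}$ and $Z^h(t)-Z^h(t_{j+1/2})$ have zero mean on the cell. By closeness, the linear terms therefore integrate to $O(h^2h_j)$. Summing over $j$ and using the local Lipschitz continuity of $\varphi$ gives the cost estimate. $\h$

\begin{theorem}{\bf (passage between continuous and discrete feasible solutions).}\label{feas}
Let $\oz$ be an intermediate local minimizer for $(P)$, and let {\rm(H1)--(H3)} hold.

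{\rm(i)} There are $R_0,c>0$ such that, for $R\ge R_0$ and all large $k$, problem $(D_k)$ has a feasible solution $\hat z^k$ with
\[
\|\dot{\hat z}^k-\dot{\oz}\|_2\le ck^{-1}\quad\mbox{and}\quad J_k[\hat z^k]\le J[\oz]+ck^{-2}.
\]

{\rm(ii)} For each $R>0$ there is $c>0$ such that, for all large $k$ and every $z^k$ feasible to $(D_k)$ with $\|z^k-\oz\|_\infty\le\rho/2$, there is $Z^k$ feasible to $(P)$ with
\[
\|Z^k-z^k\|_\infty+k^{-1}\|\dot Z^k-\dot z^k\|_\infty+\big|J[Z^k]-J_k[z^k]\big|\le ck^{-2}.
\]
\end{theorem}
{\bf Proof.} (i) For small $\delta$, apply Lemma~\ref{repl} to each interval $D$ of the partition in Theorem~\ref{reg}. We obtain an admissible arc $q$ with at most $c_1/\delta$ affine pieces and with $\|\dot q\|_\infty\le R_1$, where $c_1$ and $R_1$ do not depend on $\delta$. Since $\dot q$ and $\ow$ have the same mean on each $D$,
\[
\|\dot q-\ow\|_2^2\le2\sum_D\big(E_q(D)+E(D)\big)\le c\delta^2.
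\]
For small $\delta$, Proposition~\ref{red} and Lemma~\ref{comp} give $\|z_q-\oz\|_\infty\le\rho/2$ and
\[
\|\dot Z_q-\dot{\oz}\|_2\le c\delta,\qquad J[Z_q]\le\cG[q]\le J[\oz]+c\delta^2.
\]
Take $\delta:=2c_1/k$, so that $q$ has at most $k/2$ pieces. Add the nodes of the uniform mesh with $\lceil k/2\rceil$ cells, and then arbitrary further nodes until there are exactly $k$ cells. All steps are at most $h:=2T/k$. By Lemma~\ref{cons}, the arc $\hat z^k:=Z^h$ has the required properties, and its velocity is bounded by a constant $R_0$ independent of $k$.

(ii) Write $z^k=(x^k,u^k,a^k)$. Put $y:=x^k-u^k$ and $a:=a^k$. Let $\xi$ start at $0$ and have the slope $-v^x_j-f(x_{j+1/2},a_{j+1/2})$ on the $j$th cell. Then $q=(y,\xi,a)$ is admissible by \eqref{d2} and \eqref{d3}, and $\dot q$ is bounded in terms of $R$. For this $q$ we have $z^h=z^k$. Since $u_j\in U$, we also have $Z^h=z^k$. It remains to apply Lemma~\ref{cons} and take $Z^k:=Z_q$. $\h$

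\section{Convergence Rates for Discrete Optimal Solutions}

To single out a given local minimizer, we localize and add a proximal term as in \cite{cm,m95}. Given $\ve>0$ and $\beta\ge0$, {\em problem} $(P_k)$ is to
\[
\mbox{minimize }\;J_k[z^k]+\beta\|\dot z^k-\dot{\oz}\|_2^2
\]
over the feasible solutions to $(D_k)$ that satisfy $\|\dot z^k-\dot{\oz}\|_2\le\ve$. The next theorem is our main result.

\begin{theorem}{\bf (rates of strong approximation of intermediate local minimizers).}\label{main}
Let $\oz$ be an intermediate local minimizer for $(P)$, and let {\rm(H1)--(H3)} hold. Then there are $R_0,\ve_*>0$ such that, for any $R\ge R_0$, $\ve\in(0,\ve_*]$, and $\beta\ge0$, the following holds with some $c>0$ for all large $k$. Problem $(P_k)$ has an optimal solution, and every optimal solution $\oz^k$ has these properties:

{\rm(i)} $\big|J_k[\oz^k]-J[\oz]\big|\le ck^{-2}$.

{\rm(ii)} There is $Z^k$ feasible to $(P)$ with $\|Z^k-\oz^k\|_\infty\le ck^{-2}$ and $0\le J[Z^k]-J[\oz]\le ck^{-2}$.

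{\rm(iii)} If $\beta>0$, then $\|\oz^k-\oz\|_{W^{1,2}}\le ck^{-1}$. The same holds for $\beta=0$ if there is $\beta_0>0$ such that
\begin{equation}\label{growth}
J[z]\ge J[\oz]+\beta_0\|\dot z-\dot{\oz}\|_2^2\;\mbox{ for all feasible }\;z\;\mbox{ with }\;\|\dot z-\dot{\oz}\|_2\le\ve_0.
\end{equation}
\end{theorem}
{\bf Proof.} Take $R_0$ from Theorem~\ref{feas}(i), and put $\ve_*:=\min\{\ve_0/2,\,\rho/(2\sqrt T)\}$. For large $k$ the arc $\hat z^k$ is feasible to $(P_k)$. The function $\dot z^k\in L^2$ depends continuously on the variables $(h_j,v_j)$, and the mapping $N(\cdot\,;C)$ has closed graph. Together with \eqref{d1}, this shows that $(P_k)$ has a continuous cost and a nonempty compact feasible set. So an optimal solution exists. Comparing any optimal $\oz^k$ with $\hat z^k$ gives
\begin{equation}\label{upper}
J_k[\oz^k]+\beta\|\dot{\oz}^k-\dot{\oz}\|_2^2\le J[\oz]+ck^{-2}.
\end{equation}

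We have $\|\oz^k-\oz\|_\infty\le\ve\sqrt T\le\rho/2$, so Theorem~\ref{feas}(ii) applies to $\oz^k$. It gives an arc $Z^k$, feasible to $(P)$, with $\|\dot Z^k-\dot{\oz}\|_2\le\ve+ck^{-1}\le\ve_0$ for large $k$. By \eqref{ilm},
\begin{equation}\label{lower}
J[\oz]\le J[Z^k]\le J_k[\oz^k]+ck^{-2}.
\end{equation}
Estimates \eqref{upper} and \eqref{lower} give (i) and (ii). They also give (iii) for $\beta>0$, since $\oz^k(0)=\oz(0)$.

Under \eqref{growth}, assertion (ii) implies $\|\dot Z^k-\dot{\oz}\|_2\le ck^{-1}$. Since $\|\dot Z^k-\dot{\oz}^k\|_\infty\le ck^{-1}$, assertion (iii) holds in this case too. $\h$

\medskip
To approximate the global minimum, neither the localization nor the proximal term is needed.

\begin{theorem}{\bf (second-order convergence of optimal values).}\label{global}
Assume {\rm(H1)}. Suppose that $(P)$ has a global minimizer, and that {\rm(H2)} and {\rm(H3)} hold at each global minimizer. Then there is $R_0$ such that, for every fixed $R\ge R_0$,
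\[
\min(D_k)=\min(P)+O(k^{-2})\quad\mbox{as }\;k\to\infty.
\]
Moreover, every sequence of optimal solutions to $(D_k)$ with $k\to\infty$ has a subsequence converging uniformly to a global minimizer of $(P)$.
\end{theorem}
{\bf Proof.} Apply Theorem~\ref{feas}(i) at one global minimizer. For $R\ge R_0$ and large $k$, problem $(D_k)$ has a nonempty compact feasible set, and $\min(D_k)\le\min(P)+ck^{-2}$.

Optimal solutions $\oz^k$ to $(D_k)$ are $R$-Lipschitz and start at $z_0$. Along a subsequence they converge uniformly to some $\tilde z=(\tilde x,\tilde u,\tilde a)$, and their derivatives converge weakly in $L^2$. By \eqref{d1} and \eqref{d2} we have $\tilde u(t)\in U$ and $\tilde y(t):=\tilde x(t)-\tilde u(t)\in C$.

Let $\nu^k$ be the step function with the values $-v^x_j-f(x_{j+1/2},a_{j+1/2})$. Then $\nu^k$ converges weakly to $\tilde\nu:=-\dot{\tilde x}-f(\tilde x,\tilde a)$. For each $y\in C$ and each bounded measurable $\psi\ge0$,
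\[
\int_0^T\psi\,\la\tilde\nu,y-\tilde y\ra\,dt=\lim_{k\to\infty}\int_0^T\psi\,\la\nu^k,y-\ox^k+\ou^k\ra\,dt\le0.
\]
Letting $y$ run through a countable dense subset of $C$ shows that $\tilde z$ satisfies \eqref{dyn}. Also $J[\oz^k]-J_k[\oz^k]\to0$, and $J$ is lower semicontinuous under this convergence because $\ell$ is convex in $v$. Hence $J[\tilde z]\le\min(P)$, and $\tilde z$ is a global minimizer.

Suppose now that $k^2(\min(D_k)-\min(P))\to-\infty$ along a subsequence. Extract from it a further subsequence as above, and apply Theorem~\ref{feas}(ii) at its limit $\tilde z$. For large $k$ in that subsequence we get $\min(P)\le J[Z^k]\le\min(D_k)+ck^{-2}$, a contradiction. $\h$

\section{Example and Sharpness of the Rates}

The spiral below is of a type known from the Skorokhod problem with oblique reflection \cite{be,bdh}. We use the orthogonality relation \eqref{orth} to make it the optimal solution of a sweeping control problem with normal reflection.

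\begin{example}{\bf (a chattering minimizer).}\label{ex}
Let $n=4$, $m=3$, $d=T=1$, $f=0$, and $\varphi=0$. Let $U$ be the sphere of radius $5$, and take
\[
C:=\{y\in\R^4\,|\;y_1,y_2,y_3\ge0\},\qquad x_0:=(0,0,\tfrac23,0),\qquad u_0:=(0,0,0,5),\qquad a_0:=0.
\]
In this example a prime denotes the first three coordinates, $y=x-u$, and ${\bf1}:=(1,1,1)$. Put
\[
\ell:=\|\dot y'-W\dot x'+{\bf1}\|^2+\la\dot x',\dot y'\ra+\la u,\dot u\ra^2+\dot a^2-2a,\qquad
W:=\begin{pmatrix}1&-3&3\\3&1&-3\\-3&3&1\end{pmatrix}.
\]

{\em The assumptions.} Let $\zeta:=\dot y'-W\dot x'$. The symmetric part of $W$ is the identity, so the quadratic part of the first two terms of $\ell$ equals
\[
\|\zeta\|^2+\la\dot x',\zeta\ra+\|\dot x'\|^2.
\]
This form is positive definite in $(\dot x',\dot u')$. Hence (H1) holds. The term $\la u,\dot u\ra^2$ controls $\dot u_4$ when $u_4\ne0$, so (H2) holds along every arc on which $u_4>0$. Assumption (H3) also holds along such arcs, because all the normals have zero fourth coordinate.

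\smallskip
{\em The minimizer.} The dynamics says that $\dot x_4=0$ and that $\lambda:=\dot x'$ satisfies $\lambda_i\ge0$ and $\lambda_iy_i=0$. On feasible arcs the second and third terms of $\ell$ vanish a.e. Integration by parts gives
\[
J[z]=\|\dot y'-W\lambda+{\bf1}\|_2^2+\int_0^1\big(\dot a(t)-1+t\big)^2dt-\tfrac13.
\]
Put $\tau_l:=(1-2^{-l})/3$ for $l\ge0$. On the successive intervals $[\tau_l,\tau_{l+1}]$, let $\lambda$ run cyclically through the unit vectors $e_1,e_3,e_2$. Let $\lambda={\bf1}$ on $[\frac13,1]$. Then $\dot y'=W\lambda-{\bf1}$ runs through $(0,2,-4)$, $(2,-4,0)$, $(-4,0,2)$. So $y'$ moves along the facets through the points
\[
(0,0,\tfrac23),\quad(0,\tfrac13,0),\quad(\tfrac16,0,0),\quad(0,0,\tfrac1{12}),\quad\ldots,
\]
reaches the origin at $t=\frac13$, and stays there. We have $\|u'\|=\|x'-y'\|\le\sqrt3+\frac43<4$, so we can put $u_4:=(25-\|u'\|^2)^{1/2}\ge3$. With $\dot a=1-t$, this defines a feasible arc $\oz$ with $J[\oz]=-\frac13$. It is therefore a global minimizer.

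It is the only one. Indeed, any global minimizer satisfies $\dot a=1-t$ and $\dot y'=W\lambda-{\bf1}$, while $\dot y_i=0$ a.e.\ on $\{y_i=0\}$. Hence, for a.e.\ $t$, we have $\lambda=0$ if no coordinate of $y'$ vanishes, $\lambda=e_i$ if only $y_i$ does, and $\lambda={\bf1}$ if all three do. The case $y_1=y_2=0<y_3$ would give $\lambda_2=-\frac15$. So this case and its cyclic shifts occur only on a null set.

It follows that $\dot y_1\le0$ as long as $y_3>0$. This forces $y_1=0$ and $\lambda=e_1$ on $[\tau_0,\tau_1]$, and the rest of the spiral is forced by cyclic symmetry. Since $y_1+y_2+y_3$ is nonincreasing, $y'$ remains at the origin after $t=\frac13$. Finally, $u_4$ is determined by continuity.

Both $\dot{\ox}$ and $\dot{\ou}$ have infinitely many jumps of size bounded away from zero. Thus $\oz$ violates the regularity assumptions of \cite[Theorem~5.2]{cm}, \cite[Theorem~4.1]{ccmn}, and \cite[Theorem~5.2]{cmnp}, whereas Theorems~\ref{main} and~\ref{global} apply.

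\smallskip
{\em Free meshes.} Let $z^k$ be feasible to $(D_k)$. The second term of $\ell$ vanishes on each cell by \eqref{orth}, the first and third terms are nonnegative, and the midpoint rule integrates $\dot a^2-2a$ exactly. Therefore
\[
J_k[z^k]-J[\oz]\ge\|\dot a^k-\dot{\oa}\|_2^2\ge\frac1{12}\sum_{j=0}^{k-1}h_j^3\ge\frac1{12k^2}.
\]
So neither order in \eqref{rates} can be improved.

\smallskip
{\em Uniform meshes.} Let $k=2^p$ with $p\ge4$, and consider the uniform mesh with $k$ cells. For odd $l\le p-3$, the number $k\tau_l=2^{p-l}(2^l-1)/3$ has fractional part $\frac13$ or $\frac23$. The neighboring switching times are at distance at least $4/(3k)$ from $\tau_l$. On the cell containing $\tau_l$, the velocity $\dot{\ox}$ thus takes two values at distance $\sqrt2$, on one third and on two thirds of the cell. Its squared $L^2$-distance from the constants on that cell is $4/(9k)$.

There are at least $(p-3)/2$ such cells. Consequently, {\em every} arc $z^k$ that is piecewise linear on this mesh satisfies
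\[
\|\dot z^k-\dot{\oz}\|_2^2\ge\frac{2(\log_2k-3)}{9k}.
\]
Hence no piecewise linear approximation on uniform meshes attains even the order $k^{-1/2}$ in this example.
\end{example}

\section{Concluding Remarks}

Under (H1)--(H3), optimizing the mesh gives the sweeping control problem the rates that piecewise linear approximation has in smooth variational problems. This remains true when the optimal solution switches infinitely often. The results concern exact solutions of the nonconvex problems $(P_k)$ and $(D_k)$; we have not analyzed algorithms for computing them.

We do not know whether (H3) can be removed. It fails, for instance, whenever $U$ is a sphere and the active normals span $\R^n$. Our proofs also leave open the cases of nonpolyhedral moving sets and of inequality constraints on the controls, as well as the question whether piecewise polynomials of higher degree give higher orders for smoother data.

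\end{document}
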